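# Geometric convergence of the simplicial algorithm with modified ω-$k$sections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuno and Ishihama proved that the simplicial algorithm with ω-$k$section and a penalized relaxation converges if the objective function is strictly convex. We modify their rule so that a subsimplex inherits the relaxed solution used for its parent while that solution remains nearly optimal. For every convex objective function, the error of the penalized bound then decays geometrically along every branch, with a ratio that depends on the problem only through its dimension. In fixed dimension, the number of iterations is polynomial in the reciprocal of the tolerance. For convex polynomials and smooth strongly convex functions, a suitable choice of the subdivided face gives geometric convergence without inheritance or penalty. The ratio then also depends on the number of constraints and on the degree or condition number. A planar example shows that the original rule does not satisfy the first estimate.

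**Key words:** Global optimization, convex maximization, branch-and-bound, simplicial algorithm, subdivision rule, rate of convergence.

## 1 Introduction

The simplicial algorithm of Horst [2], like the earlier conical algorithm of Tuy [11], maximizes a convex function over a polytope by alternating subdivision with linear programming. If simplices are bisected across their longest edges, their diameters decay geometrically and an error bound follows at once. Rules that take the subdivision point from the solution $\boldsymbol\omega$ of the linear program are harder to analyze, because the simplices need not shrink to points. Convergence under ω-subdivision was established by Locatelli-Raber [9]. Kuno-Buckland [6] gave a simpler proof for a modified linear program and introduced ω-bisection. Kuno-Ishihama [7, 8] connected the two rules by ω-$k$section, which creates at most $k$ subsimplices at a time, and proved its convergence for strictly convex objective functions. Kuno [5] later modified the bounding process further and extended ω-subdivision. To our knowledge, these works provide no rate of convergence.

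In this paper, we replace the convergence statement of [7] by a geometric rate. This requires a change in the rule, and we give two ways of making it. The first retains the relaxation of [7] and allows any criterion for choosing the subdivided face, but sometimes postpones switching to the new $\boldsymbol\omega$. It works for all convex functions. In dimension $n$, it limits the depth of the search tree to a polynomial in $n$ times a logarithm of the tolerance and the problem scales. The second always uses the current $\boldsymbol\omega$ and changes the choice of the face. It needs a regularity condition, which all convex polynomials satisfy, and it also works with the classical relaxation of [2, 9]. Both give iteration bounds polynomial in the reciprocal of the tolerance, with exponents that grow with $n$. These are worst-case bounds, and we make no claim about practical speed.

In Section 2, we fix the notation and recall ω-$k$section. In Section 3, we bound the length of a nested sequence of simplices by duality and a determinant argument. In Section 4, we define the modified rule and prove its rate for the penalized relaxation. In Section 5, we treat the classical relaxation by a different, combinatorial argument. In Section 6, we show that the rate of Section 4 fails for the original rule.

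## 2 Simplicial algorithm and ω-$k$section

We consider the problem

$$\left|\begin{array}{ll}\text{maximize}& f(\mathbf x)\\ \text{subject to}& \mathbf x\in D=\{\mathbf x\in\mathbb R^n\mid \mathbf a_l\mathbf x\le b_l,\ l=1,\dots,m\}.\end{array}\right.\tag{1}$$

Here $D$ is nonempty and lies in an $n$-simplex $\Delta^1$ of diameter $R$, and $f$ is convex on an open convex set containing $\Delta^1$. We fix $k\in\{2,\dots,n+1\}$. Logarithms are natural.

For an $n$-simplex $\Delta=\mathrm{conv}\{\mathbf v_1,\dots,\mathbf v_{n+1}\}\subset\Delta^1$, let $g_\Delta$ be the affine function interpolating $f$ at the vertices. Then $g_\Delta\ge f$ on $\Delta$, and we call $g_\Delta(\mathbf y)-f(\mathbf y)$ the *gap* at $\mathbf y$. The *classical relaxation* is

$$\left|\begin{array}{ll}\text{maximize}& g_\Delta(\mathbf x)\\ \text{subject to}& \mathbf x\in D\cap\Delta.\end{array}\right.\tag{2}$$

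The relaxation of [7] rests on the following assumption:

(A1) The origin is an interior point of $D$, and $b_l>0$ for every $l$.

Put $\tau(\mathbf x)=\max\{0,\ \max_l\mathbf a_l\mathbf x/b_l-1\}$ and $p=M\tau$ for a constant $M>0$. The *penalized relaxation*, again equivalent to a linear program, is

$$\left|\begin{array}{ll}\text{maximize}& g_\Delta(\mathbf x)-p(\mathbf x)\\ \text{subject to}& \mathbf x\in\Delta.\end{array}\right.\tag{3}$$

We write $\alpha(\Delta)$ for the optimal value of the relaxation in use and $\boldsymbol\omega(\Delta)$ for an arbitrarily chosen optimal solution. For an indexed simplex we abbreviate these objects to $g^i,\alpha^i,\boldsymbol\omega^i$, and so on.

Let $\mathbf y=\sum_j\lambda_j\mathbf v_j\in\Delta$ have barycentric coordinates, or *weights*, $\lambda_j$. Let $J=\{j\mid\lambda_j>0\}$. The face $\mathrm{conv}\{\mathbf v_j\mid j\in J\}$ is the *carrier* of $\mathbf y$. For a nonempty $K\subset J$, define

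$$\Lambda_K=\sum_{j\in K}\lambda_j,\qquad \mathbf u_K=\sum_{j\in K}\frac{\lambda_j}{\Lambda_K}\mathbf v_j,\qquad \delta(K)=\sum_{j\in K}\lambda_jf(\mathbf v_j)-\Lambda_Kf(\mathbf u_K).$$

By convexity, $\delta$ is nonnegative and nondecreasing with respect to inclusion. It vanishes on singletons, and $\delta(J)$ is the gap at $\mathbf y$.

If $|K|\ge2$, radial subdivision at $\mathbf u_K$ produces one child for each $j\in K$, in which $\mathbf u_K$ replaces $\mathbf v_j$ as the $j$th vertex. Every child $\Delta'$ contains $\mathbf y$, and

$$\mathbf y=\Lambda_K\mathbf u_K+\sum_{j\in J\setminus K}\lambda_j\mathbf v_j,\qquad g_{\Delta'}(\mathbf y)=g_\Delta(\mathbf y)-\delta(K).\tag{4}$$

The ω-$k$section rule of [7] takes $\mathbf y=\boldsymbol\omega(\Delta)$ from (3). Among the sets $K\subset J$ of size $\min\{k,|J|\}$, it selects one maximizing

$$\rho_K=\min\{\|\mathbf v_j-\mathbf u_K\|\mid j\in K\}.$$

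Theorem 4.3 of [7] assumes (A1), that $f$ is strictly convex and nonnegative, and that $M>\max_{\Delta^1}f/\sigma$ for a feasibility tolerance $\sigma>0$. It states that every infinite nested sequence generated by the algorithm satisfies

$$\liminf_{i\to\infty}\,\bigl(g^i(\boldsymbol\omega^i)-f(\boldsymbol\omega^i)\bigr)=0.\tag{5}$$

## 3 Penalized relaxation on nested simplices

In Sections 3 and 4, $p$ may be any convex function on $\mathbb R^n$ with Lipschitz constant $L$. For $p=M\tau$ we can take $L=M\max_l\|\mathbf a_l\|/b_l$. Throughout this section, the weights and the carrier associated with a simplex are those of its solution $\boldsymbol\omega$ of (3).

Our starting point is a dual affine function of bounded slope. This device is due to Kuno-Buckland [6]; see also Lemmas 3.3 and 3.4 in [7].

**Lemma 3.1.** *For each $\Delta$ there is an affine function $\ell$ such that $\ell\ge g_\Delta$ on $\Delta$, $\ell(\mathbf v_j)=f(\mathbf v_j)$ for $j\in J$, and*

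$$0\le\alpha(\Delta)+p(\mathbf x)-\ell(\mathbf x)\le2LR,\qquad\forall\mathbf x\in\Delta^1.\tag{6}$$

*Proof.* By optimality, there is a subgradient $\boldsymbol\xi$ of $p$ at $\boldsymbol\omega$ such that $\boldsymbol\omega$ maximizes $g_\Delta(\mathbf x)-\boldsymbol\xi\mathbf x$ on $\Delta$. Put $\ell(\mathbf x)=g_\Delta(\boldsymbol\omega)+\boldsymbol\xi(\mathbf x-\boldsymbol\omega)$. The affine function $\ell-g_\Delta$ is nonnegative on $\Delta$ and zero at $\boldsymbol\omega$, so it vanishes on the carrier. The middle term of (6) equals $p(\mathbf x)-p(\boldsymbol\omega)-\boldsymbol\xi(\mathbf x-\boldsymbol\omega)$, and $\|\boldsymbol\xi\|\le L$. ∎

**Lemma 3.2.** *Let $\ell$ belong to $\Delta$, and let $\Delta'\subset\Delta$ have vertices $\mathbf v_j'$ and weights $\lambda_j'$. For every index set $B$,*

$$0\le\sum_{j\in B}\lambda_j'\,(\ell-f)(\mathbf v_j')\le\alpha(\Delta)-\alpha(\Delta').$$

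*Proof.* Each term is nonnegative, because $\ell\ge g_\Delta\ge f$ on $\Delta$. With $\boldsymbol\omega'=\boldsymbol\omega(\Delta')$, the sum over all indices is $\ell(\boldsymbol\omega')-g_{\Delta'}(\boldsymbol\omega')$. By (6), this is at most $\alpha(\Delta)+p(\boldsymbol\omega')-g_{\Delta'}(\boldsymbol\omega')=\alpha(\Delta)-\alpha(\Delta')$. ∎

For a finite set $Z$ spanning $\mathbb R^d$, where $d\ge2$, let

$$\Pi(Z)=\max\bigl\{\det\mathbf G\mid\mathbf G\in\mathrm{conv}\{\mathbf z\mathbf z^{\mathsf T}\mid\mathbf z\in Z\}\bigr\}.$$

This is the criterion of D-optimal design [4]. The next lemma is the familiar rank-one improvement step for it (cf. [3]). Determinants are used in a similar way to bound the length of sequences by Russo-Van Roy [10].

**Lemma 3.3.** *Let $\varphi$ be a linear function and $\chi>0$. If $|\varphi|\le\chi$ on $Z$ and $|\varphi(\mathbf w)|\ge e\sqrt d\,\chi$, then $\Pi(Z\cup\{\mathbf w\})\ge e\,\Pi(Z)$.*

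*Proof.* Let $\mathbf G$ attain $\Pi(Z)$, and identify $\varphi$ with its coefficient vector. Then $\varphi^{\mathsf T}\mathbf G\varphi\le\chi^2$, so the Cauchy-Schwarz inequality gives $\mathbf w^{\mathsf T}\mathbf G^{-1}\mathbf w\ge e^2d$. Hence

$$\frac{\det\bigl((1-\frac1d)\mathbf G+\frac1d\mathbf w\mathbf w^{\mathsf T}\bigr)}{\det\mathbf G}=\Bigl(1-\frac1d\Bigr)^d\Bigl(1+\frac{\mathbf w^{\mathsf T}\mathbf G^{-1}\mathbf w}{d-1}\Bigr)\ge\Bigl(1-\frac1d\Bigr)^{d-1}e^2\ge e.\qquad∎$$

These lemmas yield an estimate that does not refer to any particular rule.

**Theorem 3.4.** *Let $S^1\supset\dots\supset S^N$ be $n$-simplices in $\Delta^1$, and let the superscript $t$ mark the objects belonging to $S^t$. Let $c\in(0,1]$ and $E^1,\dots,E^N>0$. Suppose that, for each $t<N$,*

*(i) $\alpha^t-\alpha^{t+1}\le E^t-E^{t+1}$;*

*(ii) every vertex of $S^t$ outside the carrier of $\boldsymbol\omega^t$ is a vertex of $S^{t+1}$;*

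*(iii) there is a set $B^t\subset J^t$ such that $\delta^t(B^t)\ge cE^t$ and $\mathbf u^t=\mathbf u^t_{B^t}$ is a vertex of $S^{t+1}$.*

*Then*

$$N\le2(n+1)(n+2)\Bigl(1+\frac{\sqrt{n+2}}c\Bigr)\log\frac{e(E^1+2LR)}{E^N}.$$

*Proof.* Put $d=n+2$, $q=\sqrt d/c$ and $H=E^1+2LR$. By Lemma 3.2 and (i), both $\alpha^t$ and $E^t$ are nonincreasing, and $\alpha^1-\alpha^t\le E^1$. By (6), $|\ell^t-\ell^1|\le H$ on $\Delta^1$.

*Step 1: vectors and linear functions.* Let $\boldsymbol\beta(\mathbf x)\in\mathbb R^{n+1}$ denote the barycentric coordinates of $\mathbf x$ in $S^1$. For $s<N$, define

$$\mathbf z^s=\sum_{j\in B^s}\lambda_j^s\Bigl(\boldsymbol\beta(\mathbf v_j^s),\ \frac{(\ell^1-f)(\mathbf v_j^s)}H\Bigr)\in\mathbb R^d.$$

The last coordinate lies in $[0,1]$ by Lemma 3.2, so $\|\mathbf z^s\|^2\le2$. For $t\le N$, define

$$\varphi^t(\mathbf z)=\sum_{j=1}^{n+1}z_j\,(\ell^t-\ell^1)(\mathbf v_j^1)+Hz_d.$$

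All coefficients of $\varphi^t$ are at most $H$ in absolute value, and

$$\varphi^t(\mathbf z^s)=\sum_{j\in B^s}\lambda_j^s(\ell^t-f)(\mathbf v_j^s)=\Lambda^s_{B^s}\,(\ell^t-f)(\mathbf u^s)-\delta^s(B^s).$$

Lemma 3.2 and (i) therefore give

$$0\le\varphi^t(\mathbf z^s)\le E^t-E^s,\qquad\text{if }s\ge t.\tag{7}$$

Call $(s,t)$ a *reuse* if $s<t$ and $\mathbf u^s$ is a vertex of the carrier of $\boldsymbol\omega^t$. In that case $\ell^t(\mathbf u^s)=f(\mathbf u^s)$ by Lemma 3.1. Thus

$$|\varphi^t(\mathbf z^s)|=\delta^s(B^s)\ge cE^s,\qquad\text{if $(s,t)$ is a reuse.}\tag{8}$$

*Step 2: reuses are frequent.* We claim that every interval $\{a,\dots,a+n+1\}\subset\{1,\dots,N\}$ contains both members of a reuse. Suppose not. By (ii), (iii) and induction on $t$, for all $s<t$ in the interval, $\mathbf u^s$ is a vertex of $S^t$ outside the carrier of $\boldsymbol\omega^t$. Since $\mathbf u^t$ lies in that carrier, the points $\mathbf u^a,\dots,\mathbf u^{a+n}$ are distinct. Then all $n+1$ vertices of $S^{a+n+1}$ have weight zero, which is impossible.

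*Step 3: each reuse reduces a determinant.* Let $\mathbf e_1,\dots,\mathbf e_d$ be the unit vectors, and put

$$\mathbf w^s=\Bigl(\frac{E^s}H\Bigr)^q\mathbf z^s,\qquad\chi^t=\frac H{eq}\Bigl(\frac{E^t}H\Bigr)^{q+1},\qquad\zeta=\frac{\chi^N}H,$$

$$Z^t=\{\zeta\mathbf e_1,\dots,\zeta\mathbf e_d\}\cup\{\mathbf w^s\mid t\le s<N\}.$$

For $0\le x\le1$ we have $(1-x)x^q\le q^q/(q+1)^{q+1}\le1/(eq)$. Taking $x=E^s/E^t$ and using (7), we obtain $|\varphi^t(\mathbf w^s)|\le\chi^t$ for $s\ge t$. Also $|\varphi^t(\zeta\mathbf e_j)|\le\chi^N\le\chi^t$. Hence $|\varphi^t|\le\chi^t$ on $Z^t$.

If $(s,t)$ is a reuse, then (8) and $E^s\ge E^t$ give

$$|\varphi^t(\mathbf w^s)|\ge cH(E^t/H)^{q+1}=e\sqrt d\,\chi^t.$$

Since $Z^s\supset Z^t\cup\{\mathbf w^s\}$, Lemma 3.3 yields $\Pi(Z^s)\ge e\,\Pi(Z^t)$.

*Step 4: counting.* The sequence $\Pi(Z^t)$ is nonincreasing. By Steps 2 and 3, it falls by a factor of at least $e$ in every $n+1$ steps. The arithmetic-geometric mean inequality for eigenvalues gives $\Pi(Z^1)\le(2/d)^d$, whereas $\Pi(Z^N)=(\zeta^2/d)^d$. Therefore

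$$\Bigl\lfloor\frac{N-1}{n+1}\Bigr\rfloor\le d\log\frac2{\zeta^2}=d\Bigl(\log2+2\log(eq)+2(q+1)\log\frac H{E^N}\Bigr).$$

Adding one and using $\log(eq)\le q$ and $1+d\log2\le2d$, we obtain $N/(n+1)\le2d(q+1)\log(eH/E^N)$. ∎

A single ω-$k$section always satisfies (ii), but it can violate (iii). The criterion $\rho_K$ ignores the total weight of $K$. Moreover, if $f$ is not strictly convex, every admissible $K$ may have $\delta(K)=0$. The next section secures (iii) over a short run of subdivisions.

## 4 Simplicial algorithm based on ω-$k$section with inheritance

Fix $\theta\in(0,1]$. Each simplex $\Delta$ carries a point $\mathbf y\in\Delta$, called its *guide*, and a *threshold* $h\ge0$. To make $\Delta$ *fresh* means to set

$$\mathbf y=\boldsymbol\omega(\Delta),\qquad h=(1-\theta)\bigl(g_\Delta(\mathbf y)-f(\mathbf y)\bigr).$$

The initial simplex is fresh. A simplex is subdivided only if the gap at its guide is positive, in which case $|J|\ge2$.

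**Definition 4.1.** The rule of *ω-$k$section with inheritance* is as follows. Using the weights of the guide $\mathbf y$, choose any $K\subset J$ of size $\min\{k,|J|\}$, and subdivide $\Delta$ at $\mathbf u_K$. A child $\Delta'$ inherits $(\mathbf y,h)$ if $g_{\Delta'}(\mathbf y)-f(\mathbf y)>h$. Otherwise it is made fresh.

The choice of $K$ is unrestricted, so the criterion $\rho_K$ may be kept. Suppose a guide was adopted at a fresh simplex with gap $\gamma$. While it is inherited, its value in (3) has fallen by less than $\theta\gamma$, so it solves the current relaxation to within $\theta\gamma$. For $k=n+1$ nothing is ever inherited, and the rule is the usual ω-subdivision. Let

$$r=\lceil n/(k-1)\rceil.$$

**Lemma 4.1.** *Let $\Delta$ be fresh, with gap $\gamma>0$ at its guide. On any branch from $\Delta$, the next fresh simplex $\Delta'$ appears after at most $r$ subdivisions. Every vertex of $\Delta$ outside the carrier of $\boldsymbol\omega(\Delta)$ is a vertex of $\Delta'$. Moreover, with the weights taken in $\Delta$, there is a set $B\subset J$ such that $\mathbf u_B$ is a vertex of $\Delta'$ and $\delta(B)\ge\theta\gamma/r$.*

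*Proof.* Let $\mathbf y=\boldsymbol\omega(\Delta)$. Induction using (4) shows that each simplex from $\Delta$ to $\Delta'$ corresponds to a partition of $J$ into blocks $B$, in the following sense. The carrier of $\mathbf y$ has the vertices $\mathbf u_B$ with weights $\Lambda_B$, and the gap at $\mathbf y$ is $\gamma-\sum_B\delta(B)$.

Initially all blocks are singletons. Each subdivision merges $k$ blocks, or all of them if fewer remain. After at most $r$ merges there would be a single block and zero gap, so inheritance ends by then. Only vertices of the carrier of $\mathbf y$ are replaced, and this carrier stays inside the original one. This proves the first two assertions.

At $\Delta'$ we have $\sum_B\delta(B)\ge\theta\gamma$, and at most $r$ blocks are not singletons. The last assertion follows. ∎

Let $F=f-p$. For a nested sequence $\Delta^1\supset\Delta^2\supset\cdots$, define the *excess*

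$$E^i=\alpha^i-\max\{F(\boldsymbol\omega^s)\mid s\le i\}.$$

It bounds $\alpha^i-\max_{\Delta^1}F$ from above. Since $\alpha^i$ is nonincreasing and the maximum in the definition is nondecreasing,

$$E^i\le g^i(\boldsymbol\omega^i)-f(\boldsymbol\omega^i),\qquad 0\le\alpha^s-\alpha^i\le E^s-E^i\quad(s\le i).\tag{9}$$

Put

$$H=E^1+2LR,\qquad T=2r(n+1)(n+2)\Bigl(1+\frac{r\sqrt{n+2}}\theta\Bigr).$$

Note that $T$ depends only on $n$, $k$ and $\theta$.

**Theorem 4.2.** *Let $f$ be convex, and use the relaxation (3) with $p$ convex and $L$-Lipschitz. If each $\Delta^{i+1}$ is a child of $\Delta^i$ under ω-$k$section with inheritance, then*

$$E^i\le H\exp(1-i/T),\qquad i=1,2,\dots.\tag{10}$$

*If the sequence is infinite, then (5) holds as well.*

*Proof.* We may assume $E^i>0$. Let $S^1,\dots,S^N$ be the fresh simplices among $\Delta^1,\dots,\Delta^i$. By Lemma 4.1, $i\le rN$. By the same lemma and (9), these simplices and their excesses satisfy the hypotheses of Theorem 3.4 with $c=\theta/r$. The excess of $S^N$ is at least $E^i$. Hence $i\le T\log(eH/E^i)$, which is (10).

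Now let the sequence be infinite. The values $\alpha^i$ decrease to a limit $\alpha^\infty$, which is finite because $\alpha^i\ge F(\mathbf x)$ for any $\mathbf x\in\bigcap_i\Delta^i$. If (5) fails, there is $\eta>0$ such that, for all large $i$, the gap at $\boldsymbol\omega^i$ is at least $2\eta$ and $\alpha^i-\alpha^\infty\le\eta$. Apply Theorem 3.4 to consecutive fresh simplices in this tail, using the numbers $\alpha^i-\alpha^\infty+\eta\in[\eta,2\eta]$ in place of the excesses. It shows that there are only finitely many fresh simplices, contrary to Lemma 4.1. ∎

Geometric decay is the best possible order in this generality. If $n=1$ and $f=p=x^2$ on $\Delta^1=[0,1]$, every interval is cut at its midpoint and $E^i=4^{-i}$.

For a tolerance $\varepsilon\ge0$, the complete algorithm is the following.

```
algorithm simplicial_ω_ksection_with_inheritance
  solve (3) on Δ¹ and make Δ¹ fresh;
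  x* ← ω(Δ¹);  𝓛 ← {Δ¹};
  while some Δ ∈ 𝓛 has α(Δ) > F(x*) + ε do
    remove one such Δ from 𝓛;
    choose K for the guide of Δ and subdivide Δ at u_K;
    for each child Δ' do
      solve (3) on Δ' and add Δ' to 𝓛;
      if F(ω(Δ')) > F(x*) then x* ← ω(Δ');
      set the guide and threshold of Δ' by Definition 4.1
    end for
  end while
end.
```

The selection is *best-first* if it always removes a simplex with the largest $\alpha$.

**Theorem 4.3.** *Let $f$ and $p$ be as in Theorem 4.2.*

*(i) If $\varepsilon>0$, then for any order of selection the algorithm stops after at most $(eH/\varepsilon)^{T\log k}$ iterations, with $F(\mathbf x^*)\ge\max_{\Delta^1}F-\varepsilon$.*

*(ii) If $\varepsilon=0$ and the selection is best-first, then at the start of the $N$th iteration*

$$\max_{\Delta^1}F-F(\mathbf x^*)\le eH\,N^{-1/(T\log k)}.$$

*If the algorithm stops, then $\mathbf x^*$ maximizes $F$ on $\Delta^1$.*

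*Proof.* The simplices in $\mathscr L$ cover $\Delta^1$, so $\max_{\Delta^1}F\le\max_{\mathscr L}\alpha$. This gives the assertions about $\mathbf x^*$ at termination.

Give $\Delta^1$ level one. For $\eta>0$, a simplex with excess at least $\eta$ has level at most $T\log(eH/\eta)$ by (10). Level $i$ contains at most $k^{i-1}$ simplices. Hence at most $(eH/\eta)^{T\log k}$ simplices have excess at least $\eta$.

The excess of a selected simplex $\Delta$ is at least $\alpha(\Delta)-F(\mathbf x^*)$. Taking $\eta=\varepsilon$ proves (i). For (ii), let $\eta$ be the value of $\max_{\mathscr L}\alpha-F(\mathbf x^*)$ at the start of the $N$th iteration. This difference never increases, so the first $N$ selected simplices all have excess at least $\eta$. Thus $N\le(eH/\eta)^{T\log k}$. ∎

Returning to (1), we can recover exactly feasible solutions with a penalty that does not depend on the tolerance. Let $L_f$ be a Lipschitz constant of $f$ on $\Delta^1$; one exists because $f$ is convex on a neighborhood of $\Delta^1$.

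**Corollary 4.4.** *Assume (A1), and let $p=M\tau$ with $M\ge L_fR$. For $\varepsilon>0$, the algorithm stops after at most $(eH/\varepsilon)^{T\log k}$ iterations, and $\hat{\mathbf x}=\mathbf x^*/(1+\tau(\mathbf x^*))$ satisfies*

$$\hat{\mathbf x}\in D,\qquad f(\hat{\mathbf x})\ge\max_Df-\varepsilon.$$

*For $\varepsilon=0$ and best-first selection, the final $\hat{\mathbf x}$, or every accumulation point of the successive points $\hat{\mathbf x}$, is optimal for (1).*

*Proof.* The definition of $\tau$ gives $\hat{\mathbf x}\in D$. Since $\mathbf 0\in D$, we have $\|\mathbf x^*-\hat{\mathbf x}\|=\tau(\mathbf x^*)\|\hat{\mathbf x}\|\le R\,\tau(\mathbf x^*)$. Hence $f(\hat{\mathbf x})\ge F(\mathbf x^*)$. Since $F=f$ on $D$, Theorem 4.3 completes the proof. ∎

For many objective functions, a suitable choice of $K$ makes inheritance unnecessary.

**Definition 4.2.** For $\kappa\ge1$, a differentiable convex function $f$ is *$\kappa$-regular* if, for all $\mathbf x,\mathbf x'\in\Delta^1$,

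$$f(\mathbf x')-f(\mathbf x)-\nabla f(\mathbf x)(\mathbf x'-\mathbf x)\le\kappa\Bigl(f(\mathbf x)+f(\mathbf x')-2f\bigl(\tfrac{\mathbf x+\mathbf x'}2\bigr)\Bigr).$$

Every convex quadratic function is 2-regular. A $\mu$-strongly convex function with $\mu'$-Lipschitz gradient is $(2\mu'/\mu)$-regular. A convex polynomial is $\kappa$-regular with $\kappa$ depending only on its degree. Indeed, with $\phi(s)=f(\mathbf x+s(\mathbf x'-\mathbf x))$, the required inequality reads

$$\int_0^1(1-s)|\phi''(s)|\,ds\le\kappa\int_0^1\min\{s,1-s\}|\phi''(s)|\,ds,$$

and both integrals are norms of $\phi''$ in a finite-dimensional space of polynomials.

Given the weights of $\boldsymbol\omega$, with $|J|\ge2$, let $j_0$ be an index of largest weight. Let $j_1\in J\setminus\{j_0\}$ maximize $\delta(\{j_0,j_1\})$. We call $\{j_0,j_1\}$ the *leading pair*. Finding it takes at most $n$ further evaluations of $f$.

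**Lemma 4.5.** *If $f$ is $\kappa$-regular and $K\subset J$ contains the leading pair, then $\delta(K)\ge\delta(J)/(\kappa n)$.*

*Proof.* Subtracting an affine function from $f$ changes neither $\delta$ nor regularity. We may thus assume that $f$ and its gradient vanish at $\mathbf v_{j_0}$, so that $f\ge0$.

Fix $j\in J\setminus\{j_0\}$, and let $\gamma(s)$ be the gap at $(1-s)\mathbf v_{j_0}+s\mathbf v_j$. The function $\gamma$ is concave with $\gamma(0)=0$, and regularity gives $2\gamma(1/2)\ge f(\mathbf v_j)/\kappa$. For $s=\lambda_j/(\lambda_{j_0}+\lambda_j)\le1/2$, we obtain

$$\delta(\{j_0,j\})=(\lambda_{j_0}+\lambda_j)\gamma(s)\ge2\lambda_j\gamma(1/2)\ge\lambda_jf(\mathbf v_j)/\kappa.$$

Since $\delta(J)\le\sum_{j\ne j_0}\lambda_jf(\mathbf v_j)$, the leading pair satisfies the inequality. Monotonicity of $\delta$ extends it to $K$. ∎

With this choice of $K$ and $\theta=1/(\kappa n)$, every simplex is fresh by (4). For $\kappa$-regular $f$, Theorems 4.2 and 4.3 therefore cover a rule that differs from that of [7] only in the criterion for $K$.

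## 5 Removal of the penalty

We now use the classical relaxation (2), without assuming (A1). The algorithm is as before, with three changes: $F=f$, children that do not meet $D$ are discarded, and every simplex is fresh. All incumbents are then feasible, and (9) remains valid. The slope bound of Lemma 3.1 is no longer available. Instead, we show that certain sets of active constraints cannot recur.

Let $\theta,\nu\in(0,1]$. We require $2\le|K|\le k$ and the following conditions at every subdivision:

(B1) $\delta(K)\ge\theta\,\delta(J)$.

(B2) $\lambda_j\ge\nu$ for all but at most one $j\in K$.

Condition (B1) is analogous to Dörfler's marking criterion for adaptive finite elements [1].

**Theorem 5.1.** *Let $f$ be convex and $0<\varepsilon<E^1$. Suppose that the algorithm uses (2) and that every subdivision satisfies (B1) and (B2). Put*

$$Q=(m+n+2)^n,\qquad C=1+\Bigl\lfloor\frac{\log(E^1/\varepsilon)}{\log(1+\theta\nu)}\Bigr\rfloor.$$

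*Then each branch contains at most $(n+1)CQ$ subdivided simplices. The algorithm stops after at most $(kQ)^{(n+1)C}$ iterations, with $\mathbf x^*\in D$ and $f(\mathbf x^*)\ge\max_Df-\varepsilon$.*

*Proof.* Consider the tree of subdivided simplices. Each has an excess $E\in(\varepsilon,E^1]$, and we assign it the *class*

$$\lfloor\log(E^1/E)/\log(1+\theta\nu)\rfloor\in\{0,\dots,C-1\}.$$

Classes are nondecreasing along a branch. If $\Delta^s$ is an ancestor of $\Delta^t$ in the same class, then (9) and (B1) give

$$\alpha^s-\alpha^t\le E^s-E^t<\theta\nu E^s\le\nu\,\delta^s(K^s).\tag{11}$$

*Step 1: decomposition into paths.* Call a vertex of $\Delta^t$ *old* if it is a vertex of the first simplex of the same class on the branch leading to $\Delta^t$, and *new* otherwise. A new vertex $\mathbf v_j^t$ is the subdivision point of an ancestor $\Delta^s$ in the same class. Hence $(g^s-f)(\mathbf v_j^t)=\delta^s(K^s)/\Lambda^s_{K^s}\ge\delta^s(K^s)$. Since $\boldsymbol\omega^t\in D\cap\Delta^s$,

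$$\alpha^s-\alpha^t\ge g^s(\boldsymbol\omega^t)-g^t(\boldsymbol\omega^t)=\sum_i\lambda_i^t(g^s-f)(\mathbf v_i^t)\ge\lambda_j^t\,\delta^s(K^s).$$

By (11), every new vertex has weight less than $\nu$. By (B2), each $K^t$ therefore involves at most one new vertex, and so at least one old vertex.

Join a simplex to a child in the tree if the child has the same class and arises by replacing a new vertex. At most one child qualifies, so these links partition the tree into paths. When a branch passes from one path to another within a class, it loses an old vertex. A branch thus meets at most $n+1$ paths in each class, and at most $(n+1)C$ paths in all.

*Step 2: each path has at most $Q$ simplices.* Let $\beta_j^t(\mathbf x)$ be the barycentric coordinates in $\Delta^t$. Linear programming duality gives multipliers $\mu_l^t,\pi_j^t\ge0$ such that, identically in $\mathbf x$,

$$\ell^t(\mathbf x):=\alpha^t-\sum_l\mu_l^t(b_l-\mathbf a_l\mathbf x)=g^t(\mathbf x)+\sum_j\pi_j^t\beta_j^t(\mathbf x).$$

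Positive multipliers belong to constraints active at $\boldsymbol\omega^t$. By Carathéodory's theorem, we may take at most $n$ of the $m+n+1$ multipliers to be positive. Their index set then has at most $Q$ possible values.

Suppose that $\Delta^s$ and $\Delta^t$, with $s<t$, lie on one path and have the same index set. Put $\psi=\ell^t-f$. Complementary slackness at $\boldsymbol\omega^s$ gives

$$\ell^t(\boldsymbol\omega^s)=\alpha^t,\qquad\psi(\mathbf v_j^t)=\pi_j^t=0\quad(j\in J^s).$$

No old vertex is replaced along the path. The old vertices are therefore vertices of $\Delta^t$, and $\psi\ge0$ at each of them. For $s\le i<t$, the subdivision point $\mathbf u^i$ of $\Delta^i$ satisfies

$$\sum_{j\in K^i}\lambda_j^i\psi(\mathbf v_j^i)=\Lambda^i_{K^i}\psi(\mathbf u^i)-\delta^i(K^i).\tag{12}$$

All vertices on the left are old except the one being replaced. Consequently, if $\psi(\mathbf u^i)\le0$, then $\psi\le0$ at the replaced vertex too. Backward induction from $t$ now shows that

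$$\psi(\mathbf v_j^i)\le0,\qquad j\in J^s,\quad s\le i\le t.$$

In particular $\psi(\mathbf u^s)\le0$, because $\mathbf u^s=\mathbf v_j^{s+1}$ for some $j\in J^s$. Using (12) with $i=s$, we conclude that

$$\alpha^t-\alpha^s=\ell^t(\boldsymbol\omega^s)-g^s(\boldsymbol\omega^s)=\sum_{j\in J^s}\lambda_j^s\psi(\mathbf v_j^s)\le-\delta^s(K^s).$$

This contradicts (11). The index sets along a path are thus distinct.

*Step 3: counting.* The bound for a branch follows from Steps 1 and 2. At most $kQ$ paths begin at children of the simplices on a given path. The tree therefore has at most

$$Q\sum_{j=0}^{(n+1)C-1}(kQ)^j\le(kQ)^{(n+1)C}$$

simplices. At termination, $\mathscr L$ covers $D$ and all its bounds are at most $f(\mathbf x^*)+\varepsilon$. ∎

**Corollary 5.2.** *Use (2), and let each $K$ consist of the leading pair and at most $k-2$ further indices, each of weight at least $1/(n+1)$. Let $0<\varepsilon<E^1$.*

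*(i) If $f$ is $\kappa$-regular, then the depth of the search tree is $O(\kappa n^3Q\log(2E^1/\varepsilon))$, and the number of iterations is at most*

$$(2E^1/\varepsilon)^{O(\kappa n^4\log(m+n))},$$

*with absolute implied constants.*

*(ii) If $f$ is strictly convex, then the algorithm stops after finitely many iterations.*

*In both cases the output lies in $D$ and is optimal for (1) to within $\varepsilon$.*

*Proof.* The largest weight is at least $1/(n+1)$, so (B2) holds with $\nu=1/(n+1)$. In case (i), Lemma 4.5 gives (B1) with $\theta=1/(\kappa n)$, and then $C\le1+2\kappa n(n+1)\log(E^1/\varepsilon)$.

For (ii), consider all tuples of $n+1$ points in $\Delta^1$, not necessarily affinely independent, with weights such that $\lambda_1$ is largest and

$$\sum_j\lambda_jf(\mathbf v_j)-f\Bigl(\sum_j\lambda_j\mathbf v_j\Bigr)\ge\varepsilon.\tag{13}$$

They form a compact set, on which the formula for $\max_{j\ne1}\delta(\{1,j\})$ defines a continuous function. If this function vanished at some tuple, strict convexity would force $\mathbf v_j=\mathbf v_1$ whenever $\lambda_j>0$, contradicting (13). Its ratio to the left side of (13) thus has a positive minimum $\theta$. After relabeling, every subdivided simplex satisfies (13). Hence (B1) holds, and Theorem 5.1 applies. ∎

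For convex quadratic functions we have $\kappa=2$. The number of iterations needed to reduce the initial gap by a given factor is then bounded in terms of $m$, $n$ and that factor alone.

## 6 Comparison with the original rule

We close by showing that (10) is false for the rule of [7], even for the squared Euclidean distance in the plane.

**Proposition 6.1.** *Let $n=k=2$ and $M\ge1$. For every integer $N\ge4$ there is an instance of (1) satisfying (A1), with $f$ a squared Euclidean distance and $H=O(MN)$, on which the original rule with $p=M\tau$ generates a nested sequence such that*

$$E^i\ge\alpha^i-\max_Df>\frac1{16N},\qquad i=1,\dots,N.$$

*Proof.* We construct the instance first and translate it afterwards. Let $f(\mathbf x)=\|\mathbf x\|^2$, $\eta=1/(4N)$ and $s_i=2\eta i$ for $0\le i\le N$. Put

$$\Delta^i=\mathrm{conv}\{(0,0),(1,s_{i-1}),(1,1)\},\qquad\text{so that}\quad g^i(\mathbf x)=(1-s_{i-1})x_1+(1+s_{i-1})x_2.$$

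For $|a|\le1/2$ and $0\le s\le1/2$, define

$$\psi(a,s)=\Bigl(\frac{1-a}{1+a}+s\Bigr)^{-1},\qquad\mathbf w(s)=\eta\exp\Bigl(-\int_0^s\psi(x-2\eta,x)\,dx\Bigr)(1,s).$$

The integrand equals $(1+x-2\eta)/(1+2\eta(1-x)+x^2)$, which lies in $(0,3/2]$. The first coordinate of $\mathbf w(s)$ therefore lies in $[\eta/3,\eta]$. Let

$$D=\mathrm{conv}\{\mathbf 0,\mathbf w(s_0),\dots,\mathbf w(s_N)\}\subset\Delta^1.$$

This polygon contains the triangle $(\eta/3)\,\mathrm{conv}\{(0,0),(1,0),(1,1/2)\}$. We take the incenter $\mathbf o$ of that triangle as the origin in (A1) and in the definition of $\tau$. Then $L=O(M/\eta)$, and hence $H=O(MN)$.

We have

$$\frac d{ds}\log g^i(\mathbf w(s))=\psi(s_{i-1},s)-\psi(s-2\eta,s).$$

Since $\psi$ is strictly increasing in its first argument, this derivative is positive for $s<s_i$ and negative for $s>s_i$. Thus $\mathbf w(s_i)$ is the unique maximizer of $g^i$ on $D$, and it is interior to $\Delta^i$.

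A point $\mathbf x\notin D$ can be written as $\mathbf x'+\tau(\mathbf x)(\mathbf x'-\mathbf o)$ with $\mathbf x'\in D$. Since $0\le g^i\le2\eta<M$ on $D$, we get $g^i(\mathbf x)-M\tau(\mathbf x)<g^i(\mathbf x')$. Therefore $\boldsymbol\omega^i=\mathbf w(s_i)$ is the unique solution of (3).

For the pair of vertices on the line $x_1=1$, we have $\mathbf u_K=(1,s_i)$ and $\rho_K=2\eta$. The vertex $(0,0)$ has weight at least $1-\eta$, so each of the other two pairs has $\rho_K\le\sqrt2\,\eta$. The original rule thus cuts at $(1,s_i)$, and $\Delta^{i+1}$ is a child of $\Delta^i$.

Finally, all $\boldsymbol\omega^i$ lie in $D$, while $\alpha^i\ge\eta/3$ and $\max_Df\le5\eta^2/4$. As $\eta\le1/16$,

$$E^i\ge\alpha^i-\max_Df\ge\frac\eta3-\frac{5\eta^2}4>\frac\eta4=\frac1{16N}.\qquad∎$$

On these instances, with $M$ fixed and $\varepsilon=1/(16N)$, the original rule needs depth at least $1/(16\varepsilon)$ to bring all its bounds within $\varepsilon$ of the optimal value. With inheritance and a fixed $\theta$, the same criterion $\rho_K$ terminates at depth $O(\log(1/\varepsilon))$ by Theorem 4.2. We do not know whether the dependence of $T$ on $n$ is optimal, or whether a geometric rate holds for the classical relaxation with an arbitrary convex objective function.
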